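# An Odd Power Law for the Capacity of Synchronization Channels under Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an arbitrary memoryless channel with synchronization errors whose alphabets are finite and whose output lengths have positive means and exponential tails. The channel is placed between two i.i.d. deletion channels, with deletion probability $d_1$ before it and $d_2$ after it. We prove that the capacity of the cascade either vanishes identically or lies within constant factors of $(1-d_1)(1-d_2)^{2r-1}$, uniformly in both probabilities. The positive integer $r$ is computed from expected subsequence counts, and every value occurs. We also identify the zero-capacity channels in this class: they are those for which all constant inputs give the same output law read forward, or all give the same output law read backward. The power law extends to deletion channels with irreducible finite-state input constraints of positive entropy. In particular, bounding the running digital sum reduces the binary deletion channel capacity from order $1-d$ to order $(1-d)^5$. Finally, we show that the information rate of any i.i.d. input is convex in $d_1$.

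## I. Introduction

In Dobrushin's model of synchronization errors [1], each transmitted symbol is independently replaced by a random word, and the receiver sees the concatenation of these words. The capacity is a limit of block mutual informations. This limit does not readily show how large the capacity of a given channel is, or even whether it is positive.

Most of what is known concerns the binary i.i.d. deletion channel, whose capacity $C(d)$ is of order $1-d$. Mitzenmacher and Drinea [2] proved the linear lower bound. Rahmati and Duman [3] concatenated deletion channels to show that $C(d)/(1-d)$ is nonincreasing, also in the presence of substitutions. This is a consequence that Dalai's convexity conjecture [4] would have. The constants have since been improved [5]–[8]; for example, $0.1221(1-d)\le C(d)\le(1-d)/4$ bits for $d\ge0.65$ [5], [6]. Aghajan and Duman [8] develop concatenation inequalities for repetition channels. For uniform i.i.d. inputs, Jeong and Pernice [9] proved that the rate is positive for every $d<1$. Sun [10] showed that i.i.d. inputs give a rate of order $(1-d)^3$, also when a discrete memoryless channel follows the deletions.

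In this paper, we determine up to constant factors what series concatenation with deletion channels does to any finite-alphabet Dobrushin channel with exponential tails. Deletions before the channel always cost a factor of order $1-d_1$, so the inequality of [3] has the correct order. Deletions after the channel cost an odd power of $1-d_2$, which we identify. The exponent is decided by two kinds of signal: those produced by one input symbol, and those produced where the outputs of two symbols meet. When both are absent the capacity is zero. To our knowledge, neither the exponent nor the resulting criterion for positive capacity has appeared in the literature. We do not improve the constants for the unconstrained deletion channel, and we prove convexity only for i.i.d. inputs.

Several of our tools have earlier sources. The expansion in subsequence counts is the Magnus expansion [11], and the use of Poisson repetitions comes from [2]. Second moment bounds for i.i.d. inputs appear in [9], [10], and quantized block boundaries appear in [10]. Our converse needs a second moment bound for every individual input word. We obtain it from a resolvent estimate in the style of Kato's smooth perturbations [12].

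Section II states and proves the main theorem. Section III derives the zero-capacity criterion and discusses parallel concatenation. Section IV treats constrained inputs, and Section V concludes. The resolvent estimate is proved in the Appendix.

## II. Main Theorem

Let $\mathcal X$ and $\mathcal Y=\{a_1,\dots,a_q\}$ be finite alphabets. A channel $W$ assigns to each $x\in\mathcal X$ a probability law $W_x$ on the finite words over $\mathcal Y$. Throughout, we assume that:

- each $W_x$ has mean length $m_x>0$;
- $\sum_yW_x(y)\theta^{|y|}<\infty$ for some $\theta>1$;
- letters that are never produced have been removed from $\mathcal Y$.

The capacity is $C(W)=\lim_N I_N/N$, where $I_N=\max I(X^N;Y)$ [1]. Logarithms are natural. We write $C(d_1,d_2)$ for the capacity of the cascade consisting of deletions with probability $d_1$, then $W$, then deletions with probability $d_2$. Put $\lambda=1-d_1$ and $p=1-d_2$.

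We identify a signed measure $A$ on words with the noncommutative series $\sum_yA(y)\,y$. The empty word is $1$, and concatenation of independent words is multiplication. Substituting $a=1+z_a$ for every letter gives
$$W_x=\sum_w S_x(w)\,z_{w_1}\cdots z_{w_{|w|}},$$
where $S_x(w)$ is the expected number of occurrences of $w$ as a subsequence of the output for $x$.

Fix a reference input $0$ and define
$$\pi=\sum_a\frac{S_0(a)}{m_0}\,a,\qquad t=\frac{W_0-1}{m_0},\qquad e_i=a_i-a_q\quad(1\le i<q).$$
The linear part of $t$ is $z=\pi-1$, and $z,e_1,\dots,e_{q-1}$ form a basis of the span of the $z_a$. Solving for $z$ degree by degree therefore gives unique formal series $F_x$ with
$$W_x=F_x(t,e),\qquad e=(e_1,\dots,e_{q-1}).$$

Among the monomials that have a nonzero coefficient in some $F_x$, let

- $b$ be the least degree of one that begins with an $e_i$;
- $f$ be the least degree of one that ends with an $e_i$;
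- $s$ be the least degree of one that does both, a single $e_i$ included.

An empty minimum is $\infty$. The **order** of $W$ is
$$r=\min\{s,\ b+f-1\}.$$
Since $s\ge\max(b,f)$, the order is infinite exactly when $b=\infty$ or $f=\infty$. It equals $1$ exactly when the letter frequencies $S_x(a)/m_x$ depend on $x$. Otherwise $b,f,r\ge2$. A finite order is determined by the counts $S_x(w)$ with $|w|\le r$.

**Theorem 1.** *Let $W$ satisfy the assumptions above and have order $r$. If $r<\infty$, there are constants $c_1,c_2>0$, depending only on $W$, such that for all $d_1,d_2\in[0,1)$,*
$$c_1(1-d_1)(1-d_2)^{2r-1}\le C(d_1,d_2)\le c_2(1-d_1)(1-d_2)^{2r-1}.\tag{1}$$
*If $r=\infty$, then $C(d_1,d_2)=0$ for all $d_1,d_2$.*

*Proof.* Apply Lemma 1 below to the word that survives the first deletion channel. As in [3], this gives
$$C(d_1,d_2)\le\lambda\,C(0,d_2).$$
For $r<\infty$, Lemmas 3 and 4 then prove (1) for all $\lambda$ and all $p\le p_0$, for some $p_0>0$. For $p>p_0$, data processing gives
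$$C(d_1,1-p_0)\le C(d_1,d_2)\le\lambda\log|\mathcal X|,$$
so (1) holds after a change of constants. If $r=\infty$, Lemma 5 gives $C(W)=0$, and $C(d_1,d_2)\le\lambda C(W)$. ∎

In particular, $r$ does not depend on the reference input. We now prove the five lemmas. The symbols $K$ and $c$ denote positive constants that depend only on $W$ and may change from line to line.

**Lemma 1.** *If the input $X$ of a channel of capacity $C$ has a random length $N$, then $I(X;Y)\le C\,\mathbb EN+o(\mathbb EN)$ as $\mathbb EN\to\infty$.*

*Proof.* For every $\epsilon>0$ there is a $K_\epsilon$ with $I_n\le(C+\epsilon)n+K_\epsilon$ for all $n$. Hence
$$I(X;Y)\le H(N)+I(X;Y\mid N)\le 1+\log(1+\mathbb EN)+(C+\epsilon)\mathbb EN+K_\epsilon.\qquad∎$$

Let $V_x$ be the law of the output for $x$ after $W$ and the second deletion channel. Let $\kappa_x$ be the probability that this word is nonempty, and let $T_x$ be its law conditioned on being nonempty. Thus
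$$V_x-1=\kappa_x(T_x-1).$$
Write $T=T_0$ and $\kappa=\kappa_0/m_0$. On measures we use the submultiplicative norm $\|A\|=\sum_y|A(y)|2^{|y|}$. A formal series is called *convergent* if the sum of the absolute values of its coefficients of degree $k$ grows at most exponentially in $k$.

**Lemma 2.** *The series $F_x$ are convergent. As $p\to0$, we have $\kappa_x=m_xp+O(p^2)$, $\|T_x\|=O(1)$ and $\|T-\pi\|=O(p)$. For small $p$,*
$$V_x=F_x\big(\kappa(T-1),\,pe\big),\tag{2}$$
*with absolute convergence in norm.*

*Proof.* If $L$ is the output length for $x$, then
$$\sum_{|w|=k}S_x(w)=\mathbb E\binom Lk\le(\theta-1)^{-k}\,\mathbb E\theta^L.$$
So $W_x$ is convergent in $(z,e)$, and $t=z+R(z,e)$ with $R$ convergent and containing only degrees at least two.

Give series in $(t,e)$ without constant term the $\ell^1$ norm with weight $\rho^k$ in degree $k$. For small $\rho$, the map $z\mapsto t-R(z,e)$ preserves the ball of radius $2\rho$ and has Lipschitz constant $O(\rho)$ there. Its fixed point expresses $z$ as a convergent series in $(t,e)$. Hence each $F_x$ is convergent.

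Deletion replaces $a$ by $1-p+pa$, that is, $z_a$ by $pz_a$. It therefore replaces $e$ by $pe$ and $t$ by $(V_0-1)/m_0=\kappa(T-1)$. Since $\|z_a\|=3$, these substitutions converge absolutely for small $p$, which gives (2). The remaining claims follow from $V_x=1+p\sum_aS_x(a)(a-1)+O(p^2)$. ∎

**Lemma 3.** *If $r<\infty$, then $C(d_1,d_2)\ge c\,\lambda p^{2r-1}$ for all small $p$ and all $\lambda\in(0,1]$.*

*Proof.* We find an output statistic on which the input has an effect of size $p^{r-1}$. We then show that the effect survives Poisson repetition, and use it to transmit.

*Step 1: the statistic.* If $r=s$, put $n=1$ and let $u_1$ be an input attaining $s$. Otherwise put $n=2$, and let $u_1$ attain $b$ and $u_2$ attain $f$. Set $k=r-1+n$, and consider the monomials of $\prod_{i=1}^n(F_{u_i}-1)$ that begin and end with an $e_i$. They all have degree at least $k$, and their part $P$ of degree $k$ is nonzero. For $n=2$ this holds because $P$ is a product of two nonzero homogeneous polynomials.

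Let $N_w(y)$ count the occurrences of $w$ as a block of consecutive letters in $y$, and write $\langle A,g\rangle=\sum_yA(y)g(y)$. For $w\in\mathcal Y^k$ put
$$g_w(y)=N_w(y)-\nu_w|y|,\qquad \Lambda_w(A)=\langle T^kAT^k,g_w\rangle,$$
where $\nu_w\in[0,1]$ is chosen so that $\langle T^{k+1}-T^k,g_w\rangle=0$.

A word drawn from $T^k$ has at least $k$ letters. The change in $g_w$ caused by prepending one more $T$-word therefore depends only on that word and the next $k$ words, and it has mean zero. The same is true at the right end. Thus, for every $A$,
$$\Lambda_w\big((T-1)A\big)=\Lambda_w\big(A(T-1)\big)=0.$$
Monomials that begin or end with $t$ consequently contribute nothing, and Lemma 2 gives
$$\lim_{p\to0}p^{-k}\Lambda_w\Big(\prod_i(V_{u_i}-1)\Big)=\big\langle\pi^kP(\pi-1,e)\pi^k,\,N_w\big\rangle.\tag{3}$$
The length term has disappeared because the measure on the right has mass zero at every length.

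We claim that (3) is nonzero for some $w$. Let $\chi_0=1,\chi_1,\dots,\chi_{q-1}$ be the functions on $\mathcal Y$ dual to $\pi,e_1,\dots,e_{q-1}$. Choose a monomial of $P$ with nonzero coefficient, and let $i_1,\dots,i_k$ be its indices, with index $0$ standing for $t$. Multiply (3) by $\prod_j\chi_{i_j}(w_j)$ and sum over $w$.

The expansion of $P(\pi-1,e)$ consists of $P(\pi,e)$ and shorter words in $\pi,e$, all beginning and ending with an $e_i$. By duality, a window of length $k$ in such a word, padded by $\pi^k$ on both sides, contributes only if it spells the chosen monomial. Since $i_1,i_k\ne0$, the sum equals the chosen coefficient. This proves the claim.

Fix such a $w$ and write $g=g_w$. Dividing by $\prod_i\kappa_{u_i}$, we obtain for small $p$
$$\Big|\Lambda_w\Big(\prod_i(T_{u_i}-1)\Big)\Big|\ge c\,p^{r-1}.\tag{4}$$

*Step 2: Poisson repetition.* For $\sigma\in(0,\infty)^{n+1}$, consider the random block $0^{M_0}u_1^{M_1}\cdots u_n^{M_n}$, where the $M_i$ are independent Poisson variables with means $\sigma_i$. Sent through the channel with rows $T_x$, it has output law
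$$A_\sigma=\exp\big(\sigma_0(T-1)\big)\prod_{i=1}^n\exp\big(\sigma_i(T_{u_i}-1)\big).$$
Since $0\le g(yy')-g(y)-g(y')\le k$, there is a number $\mu(\sigma)$ such that
$$|\langle A_\sigma^L,g\rangle-L\mu(\sigma)|\le k\quad\text{for all }L.\tag{5}$$

For an input word $v$, let $\mathbf n(v)$ be the vector of counts $N_{v'}(v)$ over input words $v'$ with $1\le|v'|\le k$. The $T_x$ produce nonempty words, so an occurrence of $w$ meets the outputs of at most $k$ consecutive symbols. Classifying occurrences by the first and last symbol they meet gives
$$\langle T_{v_1}\cdots T_{v_{|v|}},g\rangle=\mathbf a_p\cdot\mathbf n(v)$$
for a vector $\mathbf a_p$ that does not depend on $v$. Hence $\mu(\sigma)=\mathbf a_p\cdot\bar{\mathbf n}(\sigma)$, where $\bar{\mathbf n}(\sigma)$ is the limiting mean count vector per block in a sequence of independent blocks.

Let $\mathcal L$ be the linear span of all the $\bar{\mathbf n}(\sigma)$. It does not depend on $p$, and it is finite-dimensional, hence closed. Put $\mathbf n_0=\mathbf n(0^{k+1})-\mathbf n(0^k)$. Then
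$$\bar{\mathbf n}(\sigma)=\sigma_0\mathbf n_0+\mathbb E\big[\mathbf n(0^ku_1^{M_1}\cdots u_n^{M_n}0^k)-\mathbf n(0^{2k})\big]+O\big(\Pr\{M_0<2k\}\big).$$
Indeed, the counts add in this way when every separating run has length at least $2k$, and lengthening a shorter run to $2k$ changes them by a bounded amount.

Letting $\sigma_0\to\infty$ shows first that $\mathbf n_0\in\mathcal L$, and then that the expectation lies in $\mathcal L$. The expectation is an entire function of $\sigma_1,\dots,\sigma_n$. Its derivative $\partial_{\sigma_1}\cdots\partial_{\sigma_n}$ at zero is therefore a vector $\boldsymbol\xi\in\mathcal L$, and
$$\mathbf a_p\cdot\boldsymbol\xi=\Lambda_w\Big(\prod_i(T_{u_i}-1)\Big).$$
Write $\boldsymbol\xi$ as a finite linear combination of vectors $\bar{\mathbf n}(\sigma)$. This combination does not depend on $p$. By (4), for every small $p$ one of these finitely many $\sigma$ satisfies
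$$|\mu(\sigma)|\ge c\,p^{r-1}.\tag{6}$$

*Step 3: transmission.* Write $A=A_\sigma$ and $\mu=\mu(\sigma)$. Let $A'=\exp(\sigma'(T-1))$, with $\sigma'$ chosen so that $A$ and $A'$ have the same mean length $\bar\ell$. Then (5) holds for $A'$ with $0$ in place of $\mu$. The numbers $\sigma'$ and $|\mu|$, and the second moments of both lengths, are at most $K$.

Let $Q$ be an integer to be fixed below; until then $K$ does not depend on $Q$. Put $L=\lceil Q/\mu^2\rceil$ and $h=\sqrt{QL}$, so that $1\le h\le|\mu|L$. Let $U_1,\dots,U_M$ be independent and uniform on $\{1,\dots,Q\}$. Let $Y=Y_1\cdots Y_M$, where $Y_i$ consists of $U_iL$ independent pieces of law $A$ followed by $(Q-U_i)L$ independent pieces of law $A'$.

Replacing one piece changes $g(Y_i)$ by at most $2k$ plus twice the sum of the old and new lengths. By the Efron–Stein inequality, the variance is at most half the sum of the mean squared changes. Thus $\operatorname{Var}(g(Y_i)\mid U_i)\le Kh^2$. Together with (5), this gives
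$$\mathbb E|g(Y_i)-\mu LU_i|\le Kh,\qquad \mathbb E\big||Y_i|-QL\bar\ell\big|\le Kh.$$

Quantize the block boundaries by
$$J_i=\big\lfloor(|Y_1\cdots Y_i|-iQL\bar\ell)/h\big\rfloor.$$
Then $\mathbb E|J_i-J_{i-1}|\le K$, and $J=(J_i)$ locates each boundary to within $h+1$. Extending a prefix by one letter changes $g$ by at most one. So $(Y,J)$ determines each $g(Y_i)$ to within $Kh$. Dividing by $\mu L$ and rounding gives an integer estimate $\hat U_i$ with $\mathbb E|\hat U_i-U_i|\le K$.

Integer variables with bounded first absolute moments have bounded entropy. Therefore
$$I(U;Y)\ge M\log Q-H(J)-H(U\mid Y,J)\ge M(\log Q-K).$$
Fix $Q$ so that the right side is at least $M$.

On the actual cascade, the input $x$ yields a nonempty word with probability $\lambda\kappa_x$, and that word has law $T_x$. Sending a Poisson number of copies of $x$ with mean $\eta/(\lambda\kappa_x)$ therefore produces exactly the law $\exp(\eta(T_x-1))$. By (6), the transmitter can generate $Y$ with an input of expected length at most
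$$\frac{KMQL}{\lambda p}\le\frac{KM}{\lambda p^{2r-1}}.$$
Lemma 1, with $M\to\infty$, completes the proof. ∎

**Lemma 4.** *If $r<\infty$, then $C(0,d_2)\le Kp^{2r-1}$ for all small $p$.*

*Proof.* For $r=1$, use $I(X^N;Y)\le H(|Y|)+\mathbb E|Y|\log q$. Suppose $r\ge2$. All inputs then have letter frequencies $\pi$, so $\pi(a)>0$ for every $a$.

Let $\mathcal A$ be the set of convergent series in $(t,e)$ in which monomials beginning with an $e_i$ have degree at least $b$, those ending with an $e_i$ have degree at least $f$, and those doing both have degree at least $r$. Since $b+f\ge r$, this set is an algebra. It contains the inverse and the logarithm of each of its members with constant term $1$. Each $F_x$ lies in $\mathcal A$ and equals $1+m_xt$ plus terms of higher degree.

Introduce new letters $Z,E_1,\dots,E_{q-1}$, and put $D=Z-1$ and $\delta=\min_a\pi(a)/(2q)$. For an input word $x^N$ define
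$$\phi=\prod_{j=1}^NF_{x_j}(\kappa D,\,pE/\delta).$$
For small $p$, its coefficients as a series in $Z,E$ are absolutely summable. Let $\|\phi\|_2$ be their $\ell^2$ norm. By (2), the substitution $Z\mapsto T$, $E_i\mapsto\delta e_i$ turns $\phi$ into the output law $V=V_{x_1}\cdots V_{x_N}$. We claim that
$$\sum_y\frac{V(y)^2}{\nu(y)}\le\|\phi\|_2^2,\qquad\text{where }\nu=\sum_{\ell\ge0}T^\ell.\tag{7}$$

For $\omega\in\{\pm1\}^{q-1}$, the measure $T^{(\omega)}=T+\delta\sum_i\omega_ie_i$ is a probability law when $p$ is small. For uniform $\omega$, we have $\mathbb ET^{(\omega)}=T$ and $\mathbb E[\omega_iT^{(\omega)}]=\delta e_i$. Take independent uniform $\omega^1,\omega^2,\dots$. In the part of $\phi$ of length $\ell$, replace each $Z$ by $1$ and each $E_i$ in position $j$ by $\omega_i^j$. Call the resulting random variable $\phi_\ell$. Distinct words of length $\ell$ give orthonormal variables, so $\sum_\ell\mathbb E\phi_\ell^2=\|\phi\|_2^2$. Moreover,
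$$V=\sum_\ell\mathbb E\big[\phi_\ell\,T^{(\omega^1)}\cdots T^{(\omega^\ell)}\big].$$
The Cauchy–Schwarz inequality gives
$$V(y)^2\le\nu(y)\sum_\ell\mathbb E\big[\phi_\ell^2\,(T^{(\omega^1)}\cdots T^{(\omega^\ell)})(y)\big],$$
and summing over $y$ after dividing by $\nu(y)$ proves (7).

Because $T$ produces nonempty words, $\nu$ has mass at most one at each length. For any input distribution, $\nu(y)\Pr\{|Y|=|y|\}$ is thus a subprobability measure. Using it as the reference output measure and applying Jensen's inequality,
$$I(X^N;Y)\le H(|Y|)+\max_{x^N}\log\|\phi\|_2^2.\tag{8}$$
The first term is $O(\log N)$. By Lemma 6 in the Appendix, the second is at most $KNp^{2r-1}$ plus a constant independent of $N$. ∎

Let $\beta_x$ be the law of the right-infinite output of $W$ for the input $xxx\cdots$, read from its first letter. Let $\alpha_x$ be the law of the left-infinite output for $\cdots xxx$, read from its last letter. We call these the *forward* and *backward* laws.

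**Lemma 5.** *If $f=\infty$, all forward laws coincide. If $b=\infty$, all backward laws coincide. If either family of laws coincides, then $I_N=O(\log N)$.*

*Proof.* By reversal it suffices to treat forward laws. If $f=\infty$, every nonconstant monomial of every $F_x$ ends with $t$. For small $p$, (2) then gives $V_x-1=R_x(T-1)$ for a finite signed measure $R_x$. The law $T^\infty$ of an infinite concatenation of independent $T$-words is unchanged by prepending another such word. Hence $V_xT^\infty=T^\infty$. In other words, $W_x\beta_0$ and $\beta_0$ have the same image under the deletion channel for all small $p$.

For any law on infinite sequences, the probability that its image begins with a given nonempty $w$ has the form
$$p^{|w|}\sum_{j\ge0}\eta_j(1-p)^j,\qquad 0\le\eta_j\le\binom{j+|w|-1}{j}.$$
This is analytic for $|1-p|<1$. The equality therefore extends to $p=1$, giving $W_x\beta_0=\beta_0$. Iterating gives $\beta_x=\beta_0$.

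Now suppose that all $\beta_x$ equal $\beta$, so that $W_x\beta=\beta$ for every $x$. Appending an independent sample of $\beta$ to $Y$ gives a sequence of law $\beta$, whatever the input. This sequence and $|Y|$ determine $Y$. Thus $I(X^N;Y)\le H(|Y|)=O(\log N)$. ∎

We give three binary examples, in which $e=a_1-a_2$.

1. The deletion/substitution and Gallager channels have order $1$ whenever correct reception and flipping have different probabilities.
2. Let $W_x$ be uniform on the words of length $k$ with parity $x$. Then $W_1=W_0-2^{1-k}e^k$, so $b=f=s=r=k$. Hence every positive odd exponent occurs, although each of these channels by itself carries one bit without error.
3. The Manchester encoder has $W_0=a_1a_2$ and $W_1=a_2a_1$. Here $F_1=1+2t+te-et$ plus terms of degree at least three. Thus $b=f=2$ and $s\ge3$, so $r=3$ and the exponent is $5$.

## III. Some Implications and Related Results

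### A. Channels of Zero Capacity

A discrete memoryless channel has zero capacity exactly when its rows coincide. The counterpart for synchronization errors is as follows.

**Corollary 1.** *Under the assumptions of Section II, $C(W)=0$ if and only if all the $\beta_x$ coincide or all the $\alpha_x$ coincide. In that case $I_N=O(\log N)$. Otherwise $C(d_1,d_2)>0$ for all $d_1,d_2<1$.*

*Proof.* If $C(W)=0$, then $r=\infty$ by Theorem 1, so $f=\infty$ or $b=\infty$. Lemma 5 now gives both directions and the bound on $I_N$. If $C(W)>0$, then $r<\infty$ and (1) applies. ∎

For example, let input $0$ produce one fair bit, and let input $1$ produce $0$, $10$, $11$ with probabilities $\frac12,\frac14,\frac14$. Both forward laws are i.i.d. uniform, so the capacity is zero. The channel with the output words reversed also has zero capacity.

Now use the two channels in parallel, choosing each with probability $\frac12$ for every symbol. The output for input $1$ begins with $0$ with probability $\frac58$, and ends with $0$ with probability $\frac58$. By Corollary 1, this mixture has positive capacity. Convexity of capacity in a general Dobrushin channel matrix, asserted in the preprint [13], therefore fails.

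### B. Convexity for I.I.D. Inputs

The parallel concatenation inequality of [3] falls short of convexity by an entropy term. For i.i.d. inputs no such term is needed.

**Theorem 2.** *Fix an i.i.d. input law, and let $R(d)$ be its information rate over the deletion channel with deletion probability $d$ followed by $W$. Then $R$ is convex on $[0,1]$.*

*Proof.* Let $Y$ be the output of $W$ for a uniformly chosen subsequence of $X^n$ of length $m$, and put $G(n,m)=I(X^n;Y)$. We first show that $G$ is convex in $n\ge m$. The calculation is related to the entropy proof of the Kruskal–Katona theorem by Chao and Yu [14].

Let $n\ge m+2$. Delete positions in a uniformly random order, and let $i,j$ be the first two. Let $\ell,\ell_i,\ell_{ij}$ be the likelihoods of the observed $Y$ given, respectively, $X^n$, the word with position $i$ removed, and the word with both positions removed. The shortened words are again i.i.d., and the law of $Y$ does not depend on $n$. Hence
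$$G(n,m)-2G(n-1,m)+G(n-2,m)=\mathbb E\log\frac{\ell\,\ell_{ij}}{\ell_i\ell_j}.$$
Given $(X^n,Y)$, the pair $(i,j)$ has probability $\ell_{ij}/(n(n-1)\ell)$, and $\sum_i\ell_i=n\ell$. Therefore
$$\mathbb E\Big[\frac{\ell_i\ell_j}{\ell\,\ell_{ij}}\,\Big|\,X^n,Y\Big]\le\frac{n^2\ell^2-\sum_i\ell_i^2}{n(n-1)\ell^2}\le1.$$
By Jensen's inequality, the second difference is nonnegative.

The outputs for $m$ and $m+1$ can be coupled to differ by one inserted word. That word and its position have entropy $O(\log n)$, so $|G(n,m+1)-G(n,m)|=O(\log n)$. The number of symbols surviving a deletion channel has entropy $O(\log n)$ and standard deviation $O(\sqrt n)$. It follows that, for $v\ge1$,
$$\frac{G(\lfloor vm\rfloor,m)}{m}\longrightarrow\psi(v):=vR(1-1/v)\qquad(m\to\infty).$$
Thus $\psi$ is convex, and so is its perspective $R(1-\lambda)=\lambda\psi(1/\lambda)$ on $(0,1]$. The endpoint is covered by $0\le R(1-\lambda)\le\lambda\log|\mathcal X|$. ∎

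## IV. Bounds on the Constrained Deletion Channel Capacity

Let $\mathcal G$ be a finite strongly connected directed graph whose edges are labeled by letters. The permitted inputs are the labels of paths. We assume positive entropy, meaning that the number of permitted words grows exponentially with the length. Define
$$C_{\mathcal G}(d)=\lim_N\frac1N\max I(X^N;Y),$$
where the maximum is over distributions on permitted words and $Y$ is the output of the deletion channel. The limit exists by subadditivity.

Fix a base vertex, and call the label of a nonempty closed walk at that vertex a *loop*. Every path extends to a closed walk by adding a bounded number of edges. Positive entropy therefore gives two distinct loops of equal length. Take one of them as the reference word, and define $b,f,s,r$ as before, minimizing over all loops.

**Theorem 3.** *For every such $\mathcal G$, the order $r$ is finite and $C_{\mathcal G}(d)=\Theta\big((1-d)^{2r-1}\big)$ as $d\to1$.*

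*Proof.* Choose a finite set of loops that attains the finite minima, uses every letter, and contains the two loops above. The deterministic channel $W$ with these output words has order $r$ and positive capacity. Hence $r<\infty$. Concatenations of loops are permitted inputs, so Theorem 1 and the argument of Lemma 1 give the lower bound.

The upper bound is immediate for $r=1$. Let $r\ge2$, so that every loop $u$ is a member of $\mathcal A$ with linear term $|u|t$. For each vertex $v$, choose the label $g_v$ of a path from the base to $v$ and the label $h_v$ of a path back. Put $\Gamma_v=\exp(-|g_v|t)\,g_v$, a convergent series in $(t,e)$. For an edge from $v$ to $v'$ with label $a$,
$$\Gamma_v\,a\,\Gamma_{v'}^{-1}=\exp(-|g_v|t)\,(g_vah_{v'})\,(g_{v'}h_{v'})^{-1}\exp(|g_{v'}|t).$$
This series lies in $\mathcal A$ and equals $1+t$ plus terms of higher degree.

The label of a path of length $N$ is a product of $N$ such series, with one factor $\Gamma_v^{-1}$ on the left and one factor $\Gamma_{v'}$ on the right. After the substitution $(t,e)\mapsto(\kappa D,pE/\delta)$, the two outer factors have bounded $\ell^1$ norm, so they increase the $\ell^2$ norm by at most a constant factor. Lemma 6 and (8) now give the upper bound. ∎

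**Corollary 2.** *Let $\mathcal G$ be a binary constraint as above. If two loops have different fractions of ones, then $C_{\mathcal G}(d)=\Theta(1-d)$. Otherwise $C_{\mathcal G}(d)=O((1-d)^5)$. If the constraint confines the running digital sum to a fixed interval of at least three integers, then $C_{\mathcal G}(d)=\Theta((1-d)^5)$.*

*Proof.* The first case is $r=1$. In the second, the Baker–Campbell–Hausdorff formula shows that, through degree two, the logarithm of a loop $u$ is $|u|\sum_a\pi(a)\log(1+z_a)$ plus a multiple of $z_{a_1}z_{a_2}-z_{a_2}z_{a_1}$. Comparing with the reference loop gives
$$\log u=\frac{|u|}{m_0}\log(1+m_0t)+c_u(te-et)+\text{terms of degree at least three}.$$
Thus $s\ge3$ and $b,f\ge2$, so $r\ge3$. For the digital sum constraint, take an interior value as the base vertex. Both $01$ and $10$ are then loops, and the Manchester example gives $r=3$. ∎

For $d$ near one, even the best input with a fixed bound on its digital sum is therefore worse than an unconstrained i.i.d. uniform input, whose rate has order $(1-d)^3$ [10].

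## V. Conclusions

For finite-alphabet memoryless synchronization channels with positive mean output lengths and exponential tails, we determined the effect of deletions on capacity up to constant factors. Deletions at the input cost a linear factor, and deletions at the output cost an explicit odd power. The same analysis identifies the channels of zero capacity and gives the high-deletion exponent of every irreducible finite-state constraint of positive entropy. The leading constants remain open. So does Dalai's conjecture for the capacity itself, of which Theorem 2 proves the i.i.d. version.

## Appendix: Growth of the Second Moment

**Lemma 6.** *Let $2\le r<\infty$. Fix finitely many series $F\in\mathcal A$, each equal to $1+m_Ft$ plus terms of higher degree, with $m_F>0$. For small $p$, every product $\phi$ of $N$ factors $F(\kappa D,pE/\delta)$ satisfies*
$$\log\|\phi\|_2\le KNp^{2r-1}+K_p.$$
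*Here $K$ may also depend on the chosen series, and $K_p$ does not depend on $N$ or on the sequence of factors.*

*Proof.* Let series act by left multiplication on the complex $\ell^2$ space of words in $Z,E$. The letters act as isometries, and $\|D\|\le2$. The space is an orthogonal sum of copies of $\ell^2(\mathbb N)$ on which $Z$ is the shift. Hence a function of $Z$ that is analytic on the closed unit disc has norm at most its maximum modulus there.

Write
$$\log F(\kappa D,pE/\delta)=\kappa m_F\big(D+D^2h_F(D)+G_F\big),$$
where $G_F$ collects the monomials in $D,E$ that contain some $E_i$. Since $\log F\in\mathcal A$ and $\kappa/p\to1$, we have $\|h_F(D)\|\le Kp$. The monomials of $G_F$ have degree at least two and obey the degree restrictions of $\mathcal A$. For each fixed $k$, their coefficients in degrees $j\ge k$, weighted by $2^j$, have absolute sum $O(p^{k-1})$.

Taking the factors from right to left, $\phi$ is the value at time $\tau_N=\kappa\sum m_F$ of the solution of
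$$\varphi'(\tau)=\big(D+D^2h(\tau)+G(\tau)\big)\varphi(\tau),\qquad\varphi(0)=1.\tag{9}$$
Here $h(\tau)$ and $G(\tau)$ are piecewise constant, with values $h_F(D)$ and $G_F$. Also $\tau_N\le KpN$.

For $0<\gamma\le1$, define
$$\|g\|_\gamma^2=\int_0^{\tau_N}\exp(-2\gamma\tau)\|g(\tau)\|_2^2\,d\tau,\qquad(\mathcal Rg)(\tau)=\int_0^\tau\exp\big((\tau-\tau')D\big)g(\tau')\,d\tau'.$$
We claim that
$$\|\mathcal RD^2g\|_\gamma\le2\|g\|_\gamma,\qquad\|\mathcal RE_ig\|_\gamma\le\gamma^{-1/2}\|g\|_\gamma,\qquad\|\mathcal RDE_ig\|_\gamma\le2\|g\|_\gamma.\tag{10}$$

Extend $g$ by zero and take Laplace transforms. By Plancherel's theorem, it suffices to prove these bounds with $\mathcal R$ replaced by $(\zeta-D)^{-1}$, where $\operatorname{Re}\zeta=\gamma$. The first follows from
$$|1-v|^2\le2(1-\operatorname{Re}v)\le2|\zeta+1-v|\qquad(|v|\le1).$$
For the second, expand $(\zeta-D)^{-1}=\sum_{j\ge0}(1+\zeta)^{-j-1}Z^j$. For any vector $\xi$, the vectors $Z^jE_i\xi$ are orthogonal. Thus
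$$\|(\zeta-D)^{-1}E_i\xi\|_2^2=\frac{\|\xi\|_2^2}{|1+\zeta|^2-1}=\frac{\|\xi\|_2^2}{2\gamma+|\zeta|^2}.$$
The third follows from this identity and $(\zeta-D)^{-1}D=\zeta(\zeta-D)^{-1}-1$.

Let $\varphi_0(\tau)=\exp(\tau D)1$, which has norm at most one. Variation of constants in (9) gives
$$(1-\mathcal RD^2h)\varphi=\varphi_0+\mathcal RG\varphi.$$
For small $p$, the operator $\mathcal RD^2h$ has norm at most $\frac12$ by (10). It commutes with $D$. Therefore
$$\|D^j\varphi\|_\gamma\le2\|D^j(\varphi_0+\mathcal RG\varphi)\|_\gamma\qquad(j=0,1).\tag{11}$$

Put $A=\|\varphi\|_\gamma$ and $B=\|D\varphi\|_\gamma$; both are finite. We estimate (11) one monomial of $G$ at a time. A monomial ending with $D$ acts on $D\varphi$ and contributes a multiple of $B$. Any other monomial contributes a multiple of $A$. By (10), the factor $\gamma^{-1/2}$ is needed only when $j=0$ and the monomial begins with an $E_i$. The degree restrictions then give
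$$A\le K\gamma^{-1/2}\big(1+p^{r-1}A+p^{b-1}B\big)+Kp(A+B),$$
$$B\le K\big(\gamma^{-1/2}+p^{f-1}A+pB\big).$$

For small $p$, absorb the last term of the second inequality and substitute the result into the first. Since $b+f-2\ge r-1$, we obtain
$$A\le K_1\big(\gamma^{-1}+\gamma^{-1/2}p^{r-1}A+pA\big),$$
where $K_1$ does not depend on $p$, $\gamma$, $N$ or the sequence of factors. Choose $\gamma=16K_1^2p^{2r-2}$, with $p$ small enough that $\gamma\le1$ and $K_1p\le\frac14$. Then $A\le2K_1/\gamma$.

Finally, the operator in (9) has norm at most $3$ for small $p$. This settles the case $\tau_N<1$. Otherwise it gives $\|\phi\|_2\le\exp(3)\|\varphi(\tau)\|_2$ for all $\tau\in[\tau_N-1,\tau_N]$, and so
$$\|\phi\|_2\le\exp(3+\gamma\tau_N)\,A\le\frac{2K_1}{\gamma}\exp(3+\gamma\tau_N).$$
Since $\gamma\tau_N\le KNp^{2r-1}$, the lemma follows. ∎
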